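# A direct proof of the dependence consistency of CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Conditional Value-at-Risk (CoVaR) of a loss $Y$ under the stress event $X\ge\operatorname{VaR}_\alpha(X)$. Consider two models in which $X$ is continuously distributed and $Y$ has the same distribution. Mainik and Schaanning proved that concordance ordering of the copulas implies ordering of CoVaR at all confidence levels, and that the converse holds if $Y$ is continuously distributed too. We obtain both statements from one chain of four equivalences, starting from the definitions. The argument needs no auxiliary uniform variables, no quantile transform and no composition of generalized inverses. It also gives the exact ordering criterion when $\alpha$ is fixed and $Y$ may have atoms.

## 1 Introduction

CoVaR was proposed by Adrian and Brunnermeier [1] to measure the risk of a loss $Y$ when another loss $X$ is under stress. Following Girardi and Ergün [7], we take stress to mean $X\ge\operatorname{VaR}_\alpha(X)$. The main theorem of Mainik and Schaanning [8, Theorem 3.4] supports this choice. For continuous margins and a fixed distribution of $Y$, it says that two models are ordered by CoVaR at all levels exactly when their copulas are ordered by concordance. The implication from copulas to CoVaR also allows atoms in $Y$.

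The proof in [8] first represents CoVaR as a composition of two generalized inverses, one coming from the margin of $Y$ and one from the copula. It then removes both inverses again, treating the two implications separately. Representations of this kind have become a standard tool. Bernardi, Durante and Jaworski [2] evaluate them for copula families, Dhaene, Laeven and Zhang [5] use them to order conditional distortion risk measures, and Pu, Wei and Zhang [11] extend them to several conditioning variables. Related comparisons of co-risk measures and of conditional distributions are given in [12] and [10].

The contribution of this note is a proof that bypasses the representation. A violation of the CoVaR ordering and a violation of the copula ordering can be witnessed by the same pair, consisting of a confidence level and a loss threshold. This settles both implications at once. The original proof is already short, and the ingredients kept here are standard. The simplification lies in the steps that are no longer needed. Remark 3.4 lists them and credits the steps that remain.

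Section 2 fixes the notation and proves the two properties of quantiles that we use. The theorem and its proof follow in Section 3. Section 4 treats some standard models and the role of the continuity assumptions, and Section 5 concludes.

## 2 Basic definitions and properties

For a distribution function $F$ and $p\in(0,1)$, put
$$F^{\leftarrow}(p):=\inf\{x\in\mathbb R: F(x)\ge p\}.$$
Since $F$ is non-decreasing and right-continuous with limits $0$ and $1$, the set in braces is a closed half-line with a finite left endpoint. Hence
$$F^{\leftarrow}(p)\le x\iff p\le F(x). \tag{1}$$
In particular, $F\ge p$ at the point $F^{\leftarrow}(p)$ and $F<p$ to its left, so that
$$F(F^{\leftarrow}(p))=p\quad\text{if $F$ is continuous.} \tag{2}$$
Both facts are classical (cf. [6]).

We write $F_X$ for the distribution function of $X$ and set $\operatorname{VaR}_\alpha(X):=F_X^{\leftarrow}(\alpha)$. The event $\{X\ge \operatorname{VaR}_\alpha(X)\}$ has probability at least $1-\alpha$, so conditioning on it is elementary.

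**Definition 2.1.** For $\alpha,\beta\in(0,1)$,
$$\operatorname{CoVaR}_{\alpha,\beta}(Y|X):=H^{\leftarrow}(\beta),\qquad\text{where}\quad H(y):=\mathrm P\big(Y\le y\mid X\ge \operatorname{VaR}_\alpha(X)\big).$$

**Definition 2.2.** A *copula* of $(X,Y)$ is a distribution function $C$ on $[0,1]^2$ with uniform margins such that
$$\mathrm P(X\le x,\,Y\le y)=C(F_X(x),F_Y(y)),\qquad x,y\in\mathbb R. \tag{3}$$

If a margin has atoms, several copulas may satisfy (3). The results below hold for every choice.

## 3 General results

Dependence is compared in the following sense (cf. [9]).

**Definition 3.1.** Two copulas are in *concordance order*, written $C\preceq C'$, if $C(u,v)\le C'(u,v)$ for all $u,v\in[0,1]$.

All copulas agree on the boundary of the square, so it suffices to check $u,v\in(0,1)$.

**Theorem 3.2.** *Let $C$ be a copula of $(X,Y)$ and $C'$ a copula of $(X',Y')$. Suppose that $F_X$ and $F_{X'}$ are continuous and that $F_Y=F_{Y'}=:G$. Then, for each $\alpha\in(0,1)$, the ordering*
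$$\forall\beta\in(0,1)\quad \operatorname{CoVaR}_{\alpha,\beta}(Y|X)\le \operatorname{CoVaR}_{\alpha,\beta}(Y'|X') \tag{4}$$
*is equivalent to*
$$\forall v\in G(\mathbb R)\quad C(\alpha,v)\le C'(\alpha,v). \tag{5}$$
*In particular:*

*(a) If $C\preceq C'$, then (4) holds for all $\alpha\in(0,1)$.*

*(b) If $G$ is continuous and (4) holds for all $\alpha\in(0,1)$, then $C\preceq C'$.*

**Remark 3.3.** Parts (a) and (b) are [8, Theorem 3.4], with the same assumptions. The margins $F_X$ and $F_{X'}$ may differ, and no margin has to be strictly increasing.

*Proof of Theorem 3.2.* Fix $\alpha$ and put $x:=\operatorname{VaR}_\alpha(X)$. As $F_X$ is continuous, $\mathrm P(X=x)=0$, and $F_X(x)=\alpha$ by (2). So (3) gives
$$H(y)=\frac{\mathrm P(Y\le y)-\mathrm P(X\le x,\,Y\le y)}{1-\alpha}=\frac{G(y)-C(\alpha,G(y))}{1-\alpha}. \tag{6}$$
The same formula with $C'$ holds for the conditional distribution function $H'$ of the second model. With $\beta$ ranging over $(0,1)$ and $y$ over $\mathbb R$,
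$$
\begin{aligned}
&\exists\beta: && H'^{\leftarrow}(\beta)<H^{\leftarrow}(\beta)\\
\iff\ &\exists\beta,y: && H'^{\leftarrow}(\beta)\le y<H^{\leftarrow}(\beta) &&\text{(take $y=H'^{\leftarrow}(\beta)$)}\\
\iff\ &\exists\beta,y: && H(y)<\beta\le H'(y) &&\text{(by (1))}\\
\iff\ &\exists y: && H(y)<H'(y) &&\text{(take the midpoint as $\beta$)}\\
\iff\ &\exists y: && C'(\alpha,G(y))<C(\alpha,G(y)) &&\text{(by (6)).}
\end{aligned}
$$
The first line is the negation of (4) and the last is the negation of (5). This proves the equivalence, and with it (a). If $G$ is continuous, then $G(\mathbb R)\supseteq(0,1)$ by (2), which gives (b). $\square$

**Remark 3.4.**

(a) The argument in [8, Theorems 3.1 and 3.4] passes through the representation
$$\operatorname{CoVaR}_{\alpha,\beta}(Y|X)=G^{\leftarrow}\big(F_{V|U\ge\alpha}^{\leftarrow}(\beta)\big),\qquad (U,V)\sim C.$$
Deriving and then undoing it takes four steps that do not occur above:

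1. the construction of $(U,V)$, together with the fact that $(F_X^{\leftarrow}(U),G^{\leftarrow}(V))$ has the law of $(X,Y)$;
2. the transfer of the stress event to $\{U\ge\alpha\}$ by strict monotonicity of $F_X^{\leftarrow}$;
3. the chain rule for generalized inverses;
4. the removal of $G^{\leftarrow}$, by monotonicity for one implication and by strict monotonicity for the other.

No further tool takes their place.

(b) Formula (6) is known. It is contained in the proof of [8, Theorem 3.1]. The closest argument to ours is that of [5], where (6) is derived by the same subtraction for continuous, strictly increasing $F_X$ (proof of Theorem 3.10). That paper then carries out steps 3 and 4 to obtain its analogue of part (a), Theorem 4.1.

(c) The first three equivalences amount to the classical fact that distribution functions and their quantile functions are ordered in opposite directions. This fact is quoted in [8] in addition to steps 1–4. Here its proof is part of the chain.

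The known extensions to stochastically ordered margins (cf. [8, 11]) and to Conditional Expected Shortfall (cf. [8]) do not need the representation either. For integrable $Y$ and $\beta\in[0,1)$, let
$$\operatorname{CoES}_{\alpha,\beta}(Y|X):=\frac1{1-\beta}\int_\beta^1\operatorname{CoVaR}_{\alpha,t}(Y|X)\,\mathrm dt .$$
The case $\beta=0$ is the Marginal Expected Shortfall.

**Corollary 3.5.** *Let $(X,Y)$ and $(X',Y')$ have copulas $C\preceq C'$. Suppose that $F_X$ and $F_{X'}$ are continuous and that $F_Y\ge F_{Y'}$ pointwise. Then (4) holds for all $\alpha\in(0,1)$. If $Y$ and $Y'$ are integrable, the same ordering holds for $\operatorname{CoES}_{\alpha,\beta}$ with $\beta\in[0,1)$.*

*Proof.* The quantity $v-C(\alpha,v)$ is the $C$-mass of $(\alpha,1]\times[0,v]$, so it is non-decreasing in $v$. Applying (6) to each model with its own margin, we get
$$(1-\alpha)H(y)\ \ge\ F_{Y'}(y)-C(\alpha,F_{Y'}(y))\ \ge\ (1-\alpha)H'(y).$$
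Thus $\{H'\ge\beta\}\subseteq\{H\ge\beta\}$, and taking infima gives (4). Integration over the second confidence level gives the claim for CoES. $\square$

## 4 Examples

The first two examples recover the positive results of [8] for its Gaussian, $t$ and Gumbel models. The third shows that the continuity assumptions in (a) and (b) cannot simply be dropped. None of them is used in the proof of Theorem 3.2.

### 4.1 Elliptical copulas

Let $\Theta$ be a uniform angle, let $R>0$ be independent of $\Theta$, and write $\rho=\cos\varphi$ with $\varphi\in[0,\pi]$. The elliptical copula $C_\rho$ is the copula of $(R\cos\Theta,\,R\cos(\Theta-\varphi))$. Suitable laws of $R$ give the Gaussian and $t$ copulas. For a fixed law of $R$, it is known that $\rho\le\rho'$ implies $C_\rho\preceq C_{\rho'}$ [3, 4]. We recall the classical rotation argument.

Both components have the same continuous distribution function $F$, which does not depend on $\varphi$. By (2) and (3), for $u,v\in(0,1)$,
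$$C_\rho(u,v)=\mathrm P\big(R\cos\Theta\le F^{\leftarrow}(u),\ R\cos(\Theta-\varphi)\le F^{\leftarrow}(v)\big).$$
Given $R$, the two inequalities confine $\Theta$ to two possibly empty arcs. Their centres are at distance $\varphi$, and their half-lengths $a,b\in[0,\pi]$ do not depend on $\varphi$. For $\varphi\le|a-b|$ the overlap has length $2\min(a,b)$. For larger $\varphi$ its length is
$$(a+b-\varphi)^+ +(a+b-2\pi+\varphi)^+=\max\{0,\ a+b-\varphi,\ 2a+2b-2\pi\}\le 2\min(a,b).$$
So the overlap is non-increasing in $\varphi$, and averaging over $R$ proves the ordering.

By Theorem 3.2(a), CoVaR is non-decreasing in $\rho$ whenever $F_X$ is continuous and $F_Y$ is fixed.

### 4.2 Gumbel copulas

For $\theta\in[1,\infty)$ and $u,v\in(0,1)$, the Gumbel copula is $C_\theta(u,v)=e^{-N_\theta}$, where
$$N_\theta=(s^\theta+t^\theta)^{1/\theta},\qquad s=-\log u,\quad t=-\log v.$$
Let $\theta'\ge\theta$. The ratios $s/N_\theta$ and $t/N_\theta$ are at most $1$, and their $\theta$-th powers sum to $1$. Hence their $\theta'$-th powers sum to at most $1$, which is the usual norm inequality $N_{\theta'}\le N_\theta$. Thus $C_\theta\preceq C_{\theta'}$, and CoVaR is non-decreasing in $\theta$ for continuous $F_X$ and fixed $F_Y$.

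### 4.3 Margins with atoms

Let $X$ and $X'$ be continuously distributed, and let $Y$ and $Y'$ each take the values $0$ and $1$ with probability $1/2$. Then $G(\mathbb R)=\{0,1/2,1\}$, so (4) is equivalent to the single inequality $C(\alpha,1/2)\le C'(\alpha,1/2)$. Take
$$C(u,v)=uv,\qquad C'(u,v)=uv-\frac{u(1-u)\sin(3\pi v)}{3\pi}.$$
The function $C'$ is a copula, since it has the required boundary values and the density $1-(1-2u)\cos(3\pi v)\ge0$. For every $\alpha\in(0,1)$,
$$C'(\alpha,1/2)>C(\alpha,1/2)\qquad\text{and}\qquad C'(\alpha,1/6)<C(\alpha,1/6).$$
So (4) holds for all $\alpha$ although $C\preceq C'$ fails. Part (b) is therefore false without continuity of $G$.

Now let $X=Y=Y'$ be uniform on $(0,1)$ and let $X'$ be constant. Both pairs admit the copula $\min(u,v)$, but
$$\operatorname{CoVaR}_{\alpha,\beta}(Y|X)=\alpha+(1-\alpha)\beta>\beta=\operatorname{CoVaR}_{\alpha,\beta}(Y'|X').$$
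Thus part (a) can fail if a conditioning variable has an atom.

## 5 Conclusions

The theorem of Mainik and Schaanning follows from the quantile property (1) and the subtraction in (6). Each continuity assumption enters once. Continuity of $F_X$ and $F_{X'}$ gives (6) with the same $\alpha$ in both models. Continuity of $G$ ensures that loss thresholds reach every $v\in(0,1)$. Without the latter assumption, the CoVaR ordering compares the copulas on $(0,1)\times G(\mathbb R)$. The representation by two generalized inverses remains useful for computing CoVaR, but neither direction of the theorem requires it.

## References

Statement numbers for [5] and [8] refer to the arXiv versions.

[1] T. Adrian and M. K. Brunnermeier. CoVaR. *American Economic Review*, 106(7):1705–1741, 2016.

[2] M. Bernardi, F. Durante, and P. Jaworski. CoVaR of families of copulas. *Statistics & Probability Letters*, 120:8–17, 2017.

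[3] S. Cambanis and G. Simons. Probability and expectation inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59:1–25, 1982.

[4] S. Das Gupta, M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage, and M. Sobel. Inequalities on the probability content of convex regions for elliptically contoured distributions. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. II, pages 241–265, 1972.

[5] J. Dhaene, R. J. A. Laeven, and Y. Zhang. Systemic risk: Conditional distortion risk measures. *Insurance: Mathematics and Economics*, 102:126–145, 2022. arXiv:1901.04689.

[6] P. Embrechts and M. Hofert. A note on generalized inverses. *Mathematical Methods of Operations Research*, 77:423–432, 2013.

[7] G. Girardi and A. T. Ergün. Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, 37(8):3169–3180, 2013.

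[8] G. Mainik and E. Schaanning. On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling*, 31(1):49–77, 2014. arXiv:1207.3464.

[9] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[10] J. Navarro and M. A. Sordo. Stochastic comparisons and bounds for conditional distributions by using copula properties. *Dependence Modeling*, 6:156–177, 2018.

[11] T. Pu, Y. Wei, and Y. Zhang. On vulnerability conditional risk measures: Comparisons and applications in cryptocurrency market. arXiv:2411.09676, 2024.

[12] M. A. Sordo, A. J. Bello, and A. Suárez-Llorens. Stochastic orders and co-risk measures under positive dependence. *Insurance: Mathematics and Economics*, 78:105–113, 2018.
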